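# A Short Convergence Proof for Differentially Private Federated Learning on Non-iid Data With Bounded Gradients

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DPNFL algorithm of Chen, Ding, Bao, Zhou and Jin combines local SGD, Gaussian gradient noise and uniform sampling of weighted clients. Its main convergence theorem is an explicit $\mathcal O(1/T)$ bound for smooth, strongly convex objectives with unbiased, uniformly bounded stochastic gradients. We give a short proof of this theorem, with its original learning rate and constants, for all client weights and all horizons. The proof uses no virtual averaged model, no recursion for the client drift and no variance formula for sampling without replacement. A gradient bound on the whole space is incompatible with strong convexity, so we use it only in mean square, at the local iterates and at fixed dilations of them. We also show that the bound at the iterates alone suffices when the total aggregation weight has second moment at most $120\tau+29$, where $\tau$ is the number of local steps. An example shows that this threshold is optimal within a factor of $3.2$.**

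***Index Terms*—Federated learning, non-iid data, differential privacy, client sampling, convergence analysis.**

## I. Introduction

Federated learning (FL) trains a common model on data that remain with the clients [2]. A private FL method departs from gradient descent in three ways. Clients with non-iid data drift apart during their local steps, the server hears from only some of them, and noise is added to every gradient.

Chen et al. [1] analyze these effects together for their algorithm DPNFL. In each round, $r$ of $n$ clients with weights $p_i$ take $\tau$ noisy local steps. Assume that the objectives are $L$-smooth and $\lambda$-strongly convex, and that the stochastic gradients are unbiased, with variances at most $\phi_i^2$ and second moments at most $G^2$ everywhere. For the learning rate $4/(\lambda\tau t+16L\tau)$, their Theorem 1 states that

$$
\mathbb E f(w_T)-f^*\le \frac1{\xi+T}\left(\frac{2L}{\lambda^2}\mathcal H+\frac{8L^2}{\lambda}\,\mathbb E\|w_k-w^*\|^2\right), \tag{1}
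$$

where, in the notation of Table I,

$$
\mathcal H=40(M+4\tau G^2)+(8m+16)L\Gamma_s+4md\sigma^2+\frac\lambda L M+4m\Phi. \tag{2}
$$

The statement in [1] has $k=1$, while the algorithm starts from $w_0$. We prove (1) for both $k=0$ and $k=1$.

The analysis described in [1] relies on a drift lemma and on a separate study of the second moment of a weighted sample drawn without replacement. The authors name the latter as a main technical difficulty [1, Remark 5]. We show that one application of the Cauchy–Schwarz inequality is enough for each of the two.

The hypotheses need some care. No strongly convex function has a bounded gradient on all of $\mathbb R^d$ [3], so a proof is informative only if it uses a satisfiable part of that assumption. We isolate such a part and never appeal to the contradiction. Our contributions are as follows.

1) We prove (1) for all weights and all $T\ge1$ (Theorem 1). The gradient bound is used only at the local iterates and at fixed dilations of them about $w^*$. We also derive the non-convex bound of [1] in two lines, whenever its denominator is positive (Theorem 2).

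2) With the gradient bound at the iterates alone, a still shorter argument gives (1) with $\mathcal H$ replaced by $(4\chi+1)M/3$ (Theorem 3). Here $\chi\le n/r$ is the second moment of the total aggregation weight. This implies (1) when $\chi\le120\tau+29$.

3) When $\chi\ge366\tau+103$, the bound at the iterates alone does not imply (1) (Proposition 1). A proof for all weights must therefore use more of the gradient assumption, as ours does.

Section II reviews related work and Section III collects standard inequalities. Section IV contains the main proof, Section V treats gradients bounded only at the iterates, and Section VI concludes. The adaptive algorithm and the privacy accounting of [1] are outside our scope.

**TABLE I. Summary of Main Notations**

| Symbol | Meaning |
|---|---|
| $T,\ \tau$ | numbers of rounds and of local steps per round |
| $m=n/r$ | inverse sampling ratio |
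| $w^*,\ f^*,\ f_i^*$ | minimizer of $f$, minimum values of $f$ and $f_i$ |
| $d,\ \sigma^2$ | dimension, noise variance per coordinate |
| $M=G^2+d\sigma^2$ | second-moment bound for a noisy gradient |
| $\Phi=\sum_i p_i\phi_i^2$ | weighted variance bound |
| $\Gamma_s=f^*-\sum_i p_if_i^*$ | non-iid degree |
| $\alpha_t,\ \eta_t=\tau\alpha_t$ | local and effective learning rates |
| $\xi=16L/\lambda$ | offset in the learning rate |

## II. Related Work

*Analysis by Local Steps:* The closest predecessor of (1) is due to Li et al. [4], who bound the gradients in mean square at the iterates. They follow a virtual average of the local models through every local step. This requires separate estimates for its progress, the gradient variance, the spread of the clients, and the mean and variance of the sampling. For sampling without replacement they assume equal weights, and they handle other weights by rescaling the objectives. The proof in [1] appears in a supplement that we have not consulted, so our comparison with it rests on the main text.

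*Analysis by Rounds:* Treating a block of steps as one inexact step is classical for incremental methods [5]. Karimireddy et al. [6] take this view of federated averaging, and their argument is the closest to ours. The three-point inequality in our Lemma 2 is the convex case of their perturbed strong convexity lemma [6, Lemma 5], up to a constant. It also underlies inexact oracles [7], and [8] uses a sharper form. The analyses in [6], [8] and the non-convex analysis in [9] avoid bounded gradients. In exchange, their drift estimates depend on the current error and must be absorbed into the descent inequality. Our proof needs no such absorption.

We borrow three further standard devices: defining local runs for unsampled clients [4], [9], comparing a gradient with its value at the optimum [3], and the scalar recursion for SGD with steps of order $1/t$ [10]. Our contribution is to show how little is needed to reach (1), and which part of the gradient assumption it depends on.

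*Client Sampling:* Fraboni et al. [11] show that the variances and covariances of the aggregation weights affect convergence, and that uniform sampling suffers under unequal weights. Our $\chi-1$ is their variance of the sum of the weights. Proposition 1 quantifies this effect for the bound (1).

## III. Preliminaries

A differentiable function $F$ is *$L$-smooth* if the upper bound in

$$
\frac\lambda2\|x-y\|^2\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle\le\frac L2\|x-y\|^2
$$

holds for all $x,y\in\mathbb R^d$. It is *$\lambda$-strongly convex*, with $\lambda>0$, if the lower bound holds. If both hold, then $\lambda\le L$, and $F$ has a unique minimizer $x^*$ with value $F^*$. We use the following textbook consequences [12, Section 2.1]:

$$
\frac\lambda2\|x-x^*\|^2\le F(x)-F^*\le\frac L2\|x-x^*\|^2,\qquad \lambda\|x-x^*\|\le\|\nabla F(x)\|, \tag{3}
$$

$$
\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|,\qquad \|\nabla F(x)\|^2\le2L\,(F(x)-F^*). \tag{4}
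$$

## IV. Differentially Private Federated Learning on Non-iid Data

### A. Problem Formulation

The goal is to minimize $f=\sum_{i=1}^np_if_i$ over $\mathbb R^d$, where $p_i\ge0$ and $\sum_ip_i=1$. Each $f_i(w)$ is the average of a loss $l(w,\zeta)$ over the examples $\zeta$ of client $i$.

### B. The DPNFL Algorithm

Fix $w_0$. In round $t\ge0$, client $i$ starts from $w_i^{t,0}=w_t$ and computes

$$
w_i^{t,s+1}=w_i^{t,s}-\alpha_t\,(g_i^{t,s}+\gamma_i^{t,s}),\qquad 0\le s<\tau.
$$

Here $g_i^{t,s}$ is the average of $\nabla l(w_i^{t,s},\zeta)$ over a fresh mini-batch, and $\gamma_i^{t,s}\sim\mathcal N(0,\sigma^2I_d)$ is fresh independent noise. With $\Delta_i^t=w_i^{t,\tau}-w_t$, the server sets

$$
w_{t+1}=w_t+\Delta_t,\qquad \Delta_t=m\sum_{i\in\mathcal C_t}p_i\Delta_i^t,
$$

where $\mathcal C_t$ is a uniformly random set of $r$ clients.

For the analysis we let all $n$ clients perform their local steps, which does not change the server's iterates. The set $\mathcal C_t$ is independent of the past and of these local runs, and it contains each client with probability $1/m$.

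### C. Convergence Analysis

The assumptions of [1] are the following.

*Assumption 1 (Basic Assumption):*

a) Each $f_i$ is $L$-smooth.

b) $\mathbb E\|g_i^{t,s}-\nabla f_i(w_i^{t,s})\|^2\le\phi_i^2$.

c) $\mathbb E_\zeta\|\nabla l(w,\zeta)\|^2\le G^2$ for every client and every $w\in\mathbb R^d$.

d) Given the history before its mini-batch is drawn, $g_i^{t,s}$ has mean $\nabla f_i(w_i^{t,s})$.

*Assumption 2 (Strongly Convex Assumption):* Each $f_i$ is $\lambda$-strongly convex.

We need only two consequences of Assumption 1-c).

*Definition 1 (Gradient Conditions):* For all $i$, $0\le t\le T$ and $0\le s<\tau$, consider the conditions

$$
\mathbb E\|g_i^{t,s}\|^2\le G^2, \tag{G1}
$$

$$
\mathbb E\|\nabla f(z_i^{t,s})\|^2\le G^2,\quad\text{where } z_i^{t,s}=w^*+\frac{L\sqrt m}{\lambda}\,(w_i^{t,s}-w^*). \tag{G2}
$$

Both follow from Assumption 1-c) by Jensen's inequality. Unlike that assumption, they are compatible with strong convexity. Indeed, under Assumptions 1-a), b) and 2 the gradients grow at most linearly, so every iterate is square integrable. Hence, for each $T$, both conditions hold with some finite $G$.

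*Lemma 1 (One Round):* Let Assumption 1-d) and (G1) hold, and put $h_t=\frac1\tau\sum_i\sum_{s<\tau}p_i\nabla f_i(w_i^{t,s})$. For $t\le T$ and $0\le s\le\tau$,

$$
\mathbb E\|w_i^{t,s}-w_t\|^2\le\frac{\eta_t^2}{\tau}\sum_{j<\tau}\left(\mathbb E\|g_i^{t,j}\|^2+d\sigma^2\right)\le\eta_t^2M, \tag{5}
$$

$$
\mathbb E[\Delta_t\mid w_t]=-\eta_t\,\mathbb E[h_t\mid w_t],\qquad \mathbb E\|\nabla f(w_t)\|^2\le G^2. \tag{6}
$$

*Proof:* The difference $w_i^{t,s}-w_t$ is a sum of at most $\tau$ terms $-\alpha_t(g_i^{t,j}+\gamma_i^{t,j})$, so Cauchy–Schwarz gives (5). The identity in (6) holds because the sampling and the gradients are unbiased and the noise is centered. Finally, $\nabla f(w_t)=\sum_ip_i\mathbb E[g_i^{t,0}\mid w_t]$, and Jensen's inequality gives the last claim. ■

The next lemma reduces the theorem to a bound on the length of the server's step.

*Lemma 2 (From Step Length to Convergence):* Let Assumptions 1-a), d), 2 and (G1) hold, with $T\ge1$ and $\alpha_t=4/(\lambda\tau t+16L\tau)$. If $\mathbb E\|\Delta_t\|^2\le\eta_t^2V$ for all $t<T$, then (1) holds for $k\in\{0,1\}$ with $\mathcal H$ replaced by $(4V+M)/3$.

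*Proof:* Write $D_t=\mathbb E\|w_t-w^*\|^2$. For any $y$, smoothness and convexity give

$$
\begin{aligned}
f_i(w_t)&\le f_i(y)+\langle\nabla f_i(y),w_t-y\rangle+\tfrac L2\|w_t-y\|^2,\\
f_i(w^*)&\ge f_i(y)+\langle\nabla f_i(y),w^*-y\rangle.
\end{aligned}
$$

Subtracting yields the three-point inequality

$$
f_i(w_t)-f_i(w^*)\le\langle\nabla f_i(y),w_t-w^*\rangle+\tfrac L2\|w_t-y\|^2.
$$

Take $y=w_i^{t,s}$ and average over $i$ and $s<\tau$ with weights $p_i/\tau$. The left side becomes $f(w_t)-f^*$, so (3) and (5) give

$$
\lambda D_t\le2\,\mathbb E\langle h_t,w_t-w^*\rangle+L\eta_t^2M.
$$

Since $\eta_t=4/(\lambda(\xi+t))\le1/(4L)$, expanding the square and using (6) gives

$$
\begin{aligned}
D_{t+1}&=D_t-2\eta_t\,\mathbb E\langle h_t,w_t-w^*\rangle+\mathbb E\|\Delta_t\|^2\\
&\le(1-\lambda\eta_t)D_t+\eta_t^2\,(V+M/4).
\end{aligned}
$$

Put $x=\xi+t\ge16$, $u_t=(\xi+t)D_t$ and $c=4(4V+M)/(3\lambda^2)$. The last bound equals $((x-4)u_t+3c)/x^2$. As $(x+1)/x^2\le1/(x-1)$, we get

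$$
u_{t+1}\le\frac{x-4}{x-1}\,u_t+\frac3{x-1}\,c. \tag{7}
$$

The right side is a convex combination of $u_t$ and $c$, so $u_T\le\max\{u_k,c\}$. By (3) and (6), $D_k\le G^2/\lambda^2\le c$. Hence $u_T\le\xi D_k+c$ for $k\in\{0,1\}$. Substituting this into $\mathbb Ef(w_T)-f^*\le Lu_T/(2(\xi+T))$ proves the claim. ■

We now prove the main theorem of [1].

*Theorem 1 (Strongly Convex Case):* Let Assumptions 1 and 2 hold and $\alpha_t=4/(\lambda\tau t+16L\tau)$. Then (1) holds for all weights, all $T\ge1$ and $k\in\{0,1\}$. The conclusion remains true when Assumption 1-c) is weakened to (G1) and (G2).

*Proof:* Since $\sum_{i\in\mathcal C_t}p_i\le1$, Cauchy–Schwarz gives $\|\Delta_t\|^2\le m^2\sum_{i\in\mathcal C_t}p_i\|\Delta_i^t\|^2$. Each client is sampled with probability $1/m$. The first inequality of (5) and Assumptions 1-b), d) therefore give

$$
\mathbb E\|\Delta_t\|^2\le m\eta_t^2\Big(\Phi+d\sigma^2+\frac1\tau\sum_{i}\sum_{s<\tau}p_i\,\mathbb E\|\nabla f_i(w_i^{t,s})\|^2\Big).
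$$

By (4), and by (3) at the point $z_i^{t,s}$,

$$
\begin{aligned}
\|\nabla f_i(w_i^{t,s})\|^2&\le2\|\nabla f_i(w^*)\|^2+2L^2\|w_i^{t,s}-w^*\|^2\\
&\le4L\,(f_i(w^*)-f_i^*)+\frac2m\|\nabla f(z_i^{t,s})\|^2.
\end{aligned}
$$

By (G2), Lemma 2 applies with $V=m(\Phi+d\sigma^2+4L\Gamma_s)+2G^2$. A termwise comparison with (2) finishes the proof:

$$
\frac{4V+M}3=\frac{16}3mL\Gamma_s+\frac43m(\Phi+d\sigma^2)+3G^2+\frac13d\sigma^2\le\frac23\mathcal H. \tag{8}
$$

■

For the non-convex case, [1, Theorem 2] uses a constant rate $\alpha$, a non-iid degree $\Gamma_n\ge0$, and the quantities

$$
\begin{aligned}
\Upsilon&=\tfrac12\alpha\tau-15\alpha^3\tau^3L^2-90m\alpha^4\tau^4L^3-m\alpha^2\tau^2L,\\
Q&=(1+m\tau+m)\alpha M+(2m+1)\alpha\tau\Gamma_n^2.
\end{aligned}
$$

*Theorem 2 (Non-Convex Case):* Let Assumption 1-d) and (G1) hold, with $\alpha_t=\alpha$ and $\Upsilon>0$. Then

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{f(w_0)-f^*}{T\Upsilon}+\frac Q\Upsilon.
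$$

*Proof:* We have $\Upsilon\le\alpha\tau/2$ and $Q\ge\alpha\tau G^2$, so the right side is at least $2G^2$. By (6), the left side is at most $G^2$. ■

*Remark 1:* The proof of Theorem 1 is short because the three-point inequality evaluates every $f_i$ at the same two points, $w_t$ and $w^*$. Averaging then leaves no heterogeneity term in the inner product. The drift contributes only at order $\eta_t^3$, so the crude estimate (5) suffices. The distribution of $\mathcal C_t$ enters only through the inclusion probability $r/n$.

*Remark 2:* The condition $\Upsilon>0$ is implicit in [1]. It follows from the restriction $\alpha<1/(200\tau L)$ made there when $m\le99$. It cannot be dropped, because the right side in Theorem 2 is negative if $\Upsilon<0$ and $Q>0$. Our proof also shows that this bound is never smaller than the assumed bound $G^2$.

## V. Gradients Bounded Only at the Iterates

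Condition (G1) is the usual form of the bounded gradient assumption [4], and (G2) may require a much larger $G$. We therefore examine what (G1) gives alone. Define

$$
A_t=m\sum_{i\in\mathcal C_t}p_i,\qquad \chi=\mathbb EA_t^2.
$$

Since $\mathbb EA_t=1$ and $0\le A_t\le m$, we have $1\le\chi\le m$. Equal weights or full participation give $\chi=1$.

### A. Convergence Analysis

*Theorem 3 (Strongly Convex Case Without (G2)):* Let Assumptions 1-a), b), d), 2 and (G1) hold, with $\alpha_t=4/(\lambda\tau t+16L\tau)$, $T\ge1$ and $k\in\{0,1\}$.

a) For all weights, (1) holds with $\mathcal H$ replaced by $(4\chi+1)M/3$.

b) If $\chi\le120\tau+29$, then (1) holds as stated.

c) If (G1) holds in all rounds with the same $G>0$, then for all weights (1) holds as stated once $T$ is sufficiently large.

*Proof:* a) Let $a_i=mp_i\mathbf 1\{i\in\mathcal C_t\}\ge0$. By independence, Cauchy–Schwarz and (5),

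$$
\mathbb E\|\Delta_t\|^2=\sum_{i,j}\mathbb E[a_ia_j]\;\mathbb E\langle\Delta_i^t,\Delta_j^t\rangle\le\chi\,\eta_t^2M.
$$

Apply Lemma 2 with $V=\chi M$.

b) The number $(4\chi+1)/3$ is at most $160\tau+40$ by hypothesis, and at most $4m$ because $\chi\le m$. Thus $(4\chi+1)M/3\le(160\tau+40)G^2+4md\sigma^2\le\mathcal H$.

c) Part a), (3) and (5) give $\mathbb E\|w_i^{t,s}-w^*\|^2\to0$ as $t\to\infty$. By (4), the inequality in (G2) then holds from some round onward. In those rounds the proof of Theorem 1 gives (7), with $c\le8\mathcal H/(3\lambda^2)$ by (8). Equivalently,

$$
u_{t+1}-c\le\Big(1-\frac3{\xi+t-1}\Big)(u_t-c).
$$

The product of these factors tends to zero. Hence $u_T\le4\mathcal H/\lambda^2$ for all large $T$, which implies (1). ■

*Remark 3:* Part b) covers all weights whenever $n/r\le149$, including the default setting $n/r=10$ of the experiments in [1]. For equal weights, part a) replaces $\mathcal H\ge40M+160\tau G^2$ by $5M/3$.

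### B. Necessity of a Further Condition

*Proposition 1:* Let $n$, $r$, $\tau$ and the weights satisfy $\chi\ge366\tau+103$, and use the learning rate of Theorem 1. There is an instance with $\sigma=0$ that satisfies Assumptions 1-a), b), d), 2 and (G1) in all rounds, and for which (1) fails at some $T\ge1$, for both $k=0$ and $k=1$.

*Proof:* Take $d=1$, $w_0=1$ and $l(w,\zeta)=w^2/2$. Then $L=\lambda=1$, $\Gamma_s=\Phi=0$ and $\eta_t=4/(t+16)$. The local iterates are $w_i^{t,s}=(1-\eta_t/\tau)^sw_t$. With $\theta_t=1-(1-\eta_t/\tau)^\tau$, we have $w_{t+1}=(1-\theta_tA_t)w_t$. Therefore $D_t=\mathbb Ew_t^2$ satisfies

$$
D_{t+1}=(1-2\theta_t+\chi\theta_t^2)\,D_t.
$$

The sequence $\theta_t$ decreases to zero. Let $T$ be the first index with $\chi\theta_T\le2$. Then $D_T=\max_tD_t$, so (G1) holds in all rounds with $G^2=D_T$, and $\mathcal H=(160\tau+41)D_T$.

Since $\eta_T\le1/4$, we have $\theta_T\ge1-e^{-\eta_T}\ge\frac78\eta_T$. Hence $T+16\ge7\chi/4$, and in particular $T\ge1$. Using $D_k\le D_T$ and $7\chi>2560\tau+720$, the right side of (1) is at most

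$$
\frac{4\,(320\tau+90)}{7\chi}\,D_T<\frac{D_T}2=\mathbb Ef(w_T)-f^*.
$$

■

*Remark 4:* For $r=1$ we have $\chi=n\sum_ip_i^2$. The proposition thus applies, for example, to $\tau=1$, $n=2000$ and $p_1=1/2$. The ratio of the thresholds $366\tau+103$ and $120\tau+29$ is below $3.2$ for every $\tau\ge1$. The example is consistent with Theorem 1, because its value of $G$ violates (G2).

## VI. Conclusion

The strongly convex bound for DPNFL follows from a three-point inequality, two applications of Cauchy–Schwarz and a scalar recursion. For arbitrary weights, it is enough to bound the gradients in mean square at the iterates and at fixed dilations of them. The iterates alone suffice when $\chi\le120\tau+29$, and they do not suffice in general when $\chi\ge366\tau+103$.
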